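\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bF}{\mathbf F}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\PF}{PF}

\begin{document}
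\title{\bfseries\sffamily Hyperpfaffian Kernels for Beta-Ensembles:\\ Beta a Positive Integer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinclair and Wells wrote each correlation function of a $\beta$-ensemble as a hyperpfaffian when $\beta=L^2$ is an even square, and left open whether these functions come from a kernel. We show that they do, for every positive integer $\beta$ and every weight on the line or circle, provided the block size may grow with the number $M$ of particles. All the correlation functions are principal hyperpfaffians of one alternating kernel in four points, with blocks of size at most $30\beta^2M$. When $\beta=L^2$ is even, we also give a closed formula for a kernel in $L$ points with blocks of size $L(M+1)$. Two lower bounds, valid for generic positive continuous weights on a compact interval or the circle, complement the construction. If $\beta$ is an integer other than $1,2,4$, a kernel in $k$ points needs blocks of size at least $M^{1/k-o(1)}$. If $\beta$ is not an integer, there is no kernel in fewer than $M-1$ points, whatever the block size.
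\end{abstract}

{\bf MSC2020:} 15B52, 60B20, 60G55, 15A15, 15A75

\section{Introduction}

A $\beta$-ensemble is a system of $M$ random points on $W=\R$ or $W=\T$ with joint density proportional to
\[
\prod_{j<l}|x_l-x_j|^\beta\cdot\prod_{l=1}^M w(x_l).
\]
Such densities describe eigenvalues of random matrices, and also log-gases at inverse temperature $\beta$ \cite{DE,F}. For $\beta=1,2,4$ there is a single function of two points, the kernel, whose principal determinants or Pfaffians give all the correlation functions $R_m$ \cite{F,TW}. Much of the theory of the classical ensembles starts from this fact.

For some other integers $\beta$ the partition function $Z$ still has an algebraic form. Luque and Thibon obtained hyperpfaffians for even squares and hyperdeterminants for even integers \cite{LT,LT2}. Odd squares were treated by Sinclair \cite{S12}, and mixtures of charges by Wolff and Wells \cite{WW}. Sinclair and Wells then reached the correlation functions. For $\beta=L^2$ with $L$ even, their main theorem \cite[Theorem 4.1]{SW} is
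\begin{equation}\label{eq:SW}
R_m(\by)=\frac1Z\prod_{j<l}(y_l-y_j)^\beta\cdot\prod_{j=1}^m u(y_j)\cdot\PF\gamma_{\by}.
\end{equation}
Here $u$ is the weight up to a phase, and $\gamma_\by\in\Lambda^L\C^{L(M-m)}$ is built from Wronskians integrated against $u(x)\prod_j(x-y_j)^\beta$. Related polynomial insertions are studied by Ishikawa and Zeng \cite{IZ}. Sinclair has since recast \eqref{eq:SW} as a shift of a $\tau$-function and studied bilinear identities for that function \cite{S26a,S26b}.

Formula \eqref{eq:SW} is not a kernel formula. It uses a new $L$-vector for each $m$, and its coefficients depend on all of $y_1,\dots,y_m$. Finding a kernel, and leaving the even squares, are both posed as problems in \cite[Sections 1, 4.1 and 4.4]{SW}. Point processes with tensor kernels were introduced, with hyperdeterminants, by Evans and Gottlieb \cite{EG}. We know of no earlier kernel of this kind for $\beta$-ensembles with general weights and $\beta\ne1,2,4$.

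We construct one for every positive integer $\beta$ and every weight (Theorem~\ref{thm:main}). It does not depend on $m$, and its entries involve at most four points, however large $\beta$ and $M$ are. The obstacle identified in \cite{SW} is that an $L$-vector has no inverse. Our construction inverts nothing except the number $Z$. It uses the order of the points instead, as the sign function does when $\beta=1$.

The kernel has two costs. It jumps on the diagonals, and its blocks have size linear in $M$, so the hyperpfaffian for a given $m$ is larger than the one in \eqref{eq:SW}. For generic continuous weights and integer $\beta\neq1,2,4$ we show that costs of this kind are unavoidable. At any fixed degree the blocks must grow like a power of $M$ (Theorem~\ref{thm:lower}), and for large $M$ no smooth kernel exists (Corollary~\ref{cor:smooth}). We also show that the positive integers are exactly the values of $\beta$ for which kernels of bounded degree exist for all $M$ and all weights (Corollary~\ref{cor:iff}).

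Section~\ref{sec:beta} fixes the probabilistic notation. Section~\ref{sec:alg} recalls the exterior algebra we need and defines kernels. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{$\beta$-Ensembles}\label{sec:beta}

\subsection{Correlation Functions}

Let $\mu$ be Lebesgue measure on $W=\R$ or Haar measure on $W=\T$. A \emph{weight} is a measurable function $w:W\to[0,\infty)$ with $0<\int(1+|x|)^{\beta(M-1)}w\,d\mu<\infty$. Write $\Delta(\bx)=\prod_{j<l}(x_l-x_j)$. The partition function and correlation functions are defined by $R_0=1$ and
\begin{equation}\label{eq:R}
Z\,R_m(\by)=\frac{\prod_{j}w(y_j)}{(M-m)!}\int_{W^{M-m}}|\Delta(\by,\bx)|^\beta\prod_{l}w(x_l)\,d\mu^{M-m}(\bx),\qquad 0\le m\le M.
\end{equation}
For $m>M$ we have $R_m=0$. We put $(n]=\{1,\dots,n\}$, and $\by_S=(y_j)_{j\in S}$ for $S\subset(n]$.

Order $\T$ by the argument $s\in[0,2\pi)$. For integer $\beta$, set $u=w$ on $\R$ and
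\[
u(e^{is})=e^{-i\beta(M-1)(s/2+\pi/4)}\,w(e^{is})
\]
on $\T$. Then
\begin{equation}\label{eq:u}
|\Delta(\bx)|^\beta\prod_l w(x_l)=\Delta(\bx)^\beta\prod_l u(x_l)\qquad\text{for }x_1<\dots<x_M.
\end{equation}
When $\beta$ is even this holds for the points in any order.

\subsection{Generic Weights}

For the lower bounds we fix $X$, which is either $\T$ or a compact interval of positive length. Let $\cW$ be the set of positive continuous functions on $X$, with the uniform norm. We regard them as weights that vanish off $X$. For $w\in\cW$ each $R_m$ is continuous on $X^m$.

\section{Hyperpfaffians and Kernels}\label{sec:alg}

\subsection{The Exterior Algebra}

Given an ordered basis of a finite dimensional space $V$, we write $\ast\alpha$ for the coefficient of the volume form in $\alpha\in\Lambda V$. We call the basis vectors \emph{generators}, and a product of vectors a \emph{blade}. Even elements of $\Lambda V$ are central. Odd elements anticommute and square to zero. If $\alpha$ is even and has no constant term, then $\exp\alpha=\sum_j\alpha^{\wedge j}/j!$ is a finite sum. For $k$ even and $\alpha\in\Lambda^k\C^{kp}$, the \emph{hyperpfaffian} is
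\[
\PF\alpha=\ast\frac{\alpha^{\wedge p}}{p!}=\ast\exp\alpha.
\]

We use de Bruijn's formula \cite{dB} in the following form. If $\nu$ is a finite measure on an interval, with values in the odd part of $\Lambda V$, then
\begin{equation}\label{eq:dB}
\exp\iint_{x<x'}d\nu(x)\wedge d\nu(x')=\sum_{p\text{ even}}\ \int_{x_1<\dots<x_p}d\nu(x_1)\wedge\dots\wedge d\nu(x_p).
\end{equation}
Atoms are allowed. Indeed, \eqref{eq:dB} follows on integrating $\Pf[\sgn(x_l-x_j)]=\prod_{j<l}\sgn(x_l-x_j)$, and this identity remains true when points coincide.

\subsection{Confluent Vandermonde Determinants}

Let $\beta=L^2$, let $V$ have generators $\bff_1,\dots,\bff_{LM}$, and put $D^l=\frac1{l!}\frac{d^l}{dx^l}$. As in \cite{SW}, set
\begin{equation}\label{eq:omega}
\bp(x)=\sum_{c=1}^{LM}x^{c-1}\bff_c,\qquad \omega(x)=\bp(x)\wedge D^1\bp(x)\wedge\dots\wedge D^{L-1}\bp(x).
\end{equation}
The confluent Vandermonde identity says that
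\begin{equation}\label{eq:vdm}
\ast\,\omega(x_1)\wedge\dots\wedge\omega(x_M)=\Delta(\bx)^\beta .
\end{equation}
The \emph{Gram form} is $\gamma=\int\omega\,u\,d\mu$.

\subsection{Kernels}

Let $k$ be a positive even integer and $d$ a positive multiple of $k$. A \emph{kernel of type $(k,d)$} is an alternating function
\[
K:\big(W\times(d]\big)^k\to\C .
\]
We call $k$ its \emph{degree} and $d$ its \emph{block size}. No regularity is assumed. For $\by\in W^m$, let $K_\by\in\Lambda^k\C^{md}$ be the $k$-vector with coefficients $K\big((y_{j_1},a_1),\dots,(y_{j_k},a_k)\big)$. The generators of $\C^{md}$ are indexed by $(j,a)\in(m]\times(d]$ in lexicographic order.

\begin{defn}
An ensemble \emph{has the kernel} $K$ if
\begin{equation}\label{eq:kernel}
R_m(\by)=\PF K_\by
\end{equation}
for every $m\geq1$ and almost every $\by\in W^m$.
\end{defn}

Type $(2,2)$ gives the Pfaffian point processes, which include the ensembles with $\beta=1,2,4$. Both sides of \eqref{eq:kernel} are symmetric in $\by$ and vanish when two coordinates agree. It is therefore enough to consider $y_1<\dots<y_m$.

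We write kernels as multivectors. The generators at a point $y$ are the indicator functions of $(y,1),\dots,(y,d)$, and $\bv_1\wedge\dots\wedge\bv_k$ is the function $\det[\bv_i(s_j)]$ of $s_1,\dots,s_k$. In every sum over $y\in W$ below, the term indexed by $y$ contains a generator at $y$, so the sum is finite at each argument. To obtain $K_\by$, one sets to zero the generators at all points other than $y_1,\dots,y_m$.

\section{Results}\label{sec:results}

\begin{thm}\label{thm:main}
Let $\beta$ and $M$ be positive integers, and let $w$ be any weight on $\R$ or $\T$.
\begin{enumerate}
\item[(a)] The ensemble has a kernel of type $(4,d)$ with $d\le30\beta^2M$.
\item[(b)] If $\beta=L^2$ with $L$ even, it has the kernel \eqref{eq:K} below, of type $(L,\,L(M+1))$.
\item[(c)] If $\beta=L^2$ with $L$ odd, it has a kernel of type $(2L,\,2L\lceil M/2\rceil+2L)$.
\end{enumerate}
In each case \eqref{eq:kernel} holds for all $m\geq 1$ and all $\by$.
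\end{thm}

\subsection{The Kernel when $\beta$ is an Even Square}

Put $k=L$ and $N=LM$. Name the generators at $y$, in order, $\bff_1(y),\dots,\bff_N(y),\be_1(y),\dots,\be_L(y)$. Define
\begin{equation}\label{eq:H}
\bF_c=\sum_{y\in W}\bff_c(y),\qquad
H=\sum_{y\in W}\ \sum_{l=0}^{N/k-1}\ \bigwedge_{c=lk/2+1}^{(l+1)k/2}\Big(\bff_{2c}(y)\wedge\sum_{y'<y}\bff_{2c-1}(y')\Big).
\end{equation}
The $k$-vector $H$ depends only on the order of the points. Form $\omega$ and $\gamma$ as in Section~\ref{sec:alg}, but from
\[
\bp(x)=Z^{-1}\bF_1+x\bF_2+\dots+x^{N-1}\bF_N .
\]
Write $\omega=\omega'\wedge\omega''$ and $\be_1\wedge\dots\wedge\be_L=\be'\wedge\be''$, splitting each product after its first $L/2$ factors. Then
\begin{equation}\label{eq:K}
K=H+\gamma+\sum_{y\in W}\Big(u(y)\,\be'(y)\wedge\omega'(y)+\omega''(y)\wedge\be''(y)\Big).
\end{equation}
Thus the unmodified Gram form $\gamma$ takes the place of all the forms $\gamma_\by$ in \eqref{eq:SW}.

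\subsection{The Size of the Blocks}

When $\beta=1,2,4$, inverting a Gram matrix reduces the block size to $2$. No comparable reduction exists at any other integer.

\begin{thm}\label{thm:lower}
Let $\beta\notin\{1,2,4\}$ be a positive integer and let $M\geq2$. For all $w$ in a dense open subset of $\cW$, every kernel of the ensemble has a type $(k,d)$ with
\[
d^{\,k}\ \geq\ \frac{M}{12\,(\log_2M)^{k+3}}.
\]
\end{thm}

For these weights the least block size in degree four therefore lies between $M^{1/4-o(1)}$ and $30\beta^2M$. The lower bound comes from the following statement.

\begin{thm}\label{thm:indep}
Let $\beta\notin\{1,2,4\}$ be a positive integer, and let $y_1,\dots,y_n$ be distinct interior points of $X$. If $M\geq6n^32^n$, then the $2^n-1$ functions
\[
w\mapsto R_{\#S}(\by_S),\qquad\emptyset\neq S\subset(n],
\]
on $\cW$ are algebraically independent over $\C$.
\end{thm}

For fixed even $\beta$ this threshold is optimal up to a factor $O(n^3)$. Indeed, the functions are then rational in the $n$ values $u(y_j)$ and in $\beta(M-1)+1$ moments of $u$. Their independence forces $\beta(M-1)+n+2\geq2^n$.

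\begin{cor}\label{cor:smooth}
Let $\beta\notin\{1,2,4\}$ be a positive integer, let $M$ be sufficiently large in terms of $\beta$, and let $w$ be as in Theorem~\ref{thm:lower}. There is no kernel $K$ of any type that is $C^\infty$ on $X^k$ and satisfies
\[
R_m(\by)=\prod_{j=1}^m a(y_j)\cdot\PF K_\by\qquad(m\geq1,\ \by\in X^m)
\]
for a bounded function $a$.
\end{cor}

In \cite[Section 4.1]{SW} it is suggested that a kernel might come from a hyperpfaffian version of Jacobi's identity for complementary minors. The direct version would evaluate an ``inverse'' $\gamma^\vee\in\Lambda^LV^*$ on the vectors $D^l\bp(y_j)$, $0\le l<L$. This gives a polynomial kernel, with $a=u$. By Corollary~\ref{cor:smooth}, for even $L\geq4$ no definition of $\gamma^\vee$ works for all $M$ and all weights.

\subsection{Non-integer $\beta$}

\begin{thm}\label{thm:nonint}
Let $\beta>0$ be a non-integer and let $M\geq2$. For all $w$ in a dense $G_\delta$ subset of $\cW$, the ensemble has no kernel of degree less than $M-1$, of any block size.
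\end{thm}

Together with Theorem~\ref{thm:main} this gives a characterization.

\begin{cor}\label{cor:iff}
Let $\beta>0$. There is a $k$ such that the $\beta$-ensembles have kernels of degree at most $k$, for all $M$ and all weights, if and only if $\beta$ is an integer. In that case $k=4$ suffices.
\end{cor}

\subsection{Future Directions}

We have not closed the gap between the exponents $1/4$ and $1$ in degree four. For even $\beta$, the remark after Theorem~\ref{thm:indep} shows that our parameter count cannot close it. Our lower bounds also concern generic weights, and they leave room for smaller kernels at special ones. It would be interesting to know the least block size for the Gaussian and circular ensembles as a function of $M$.

\section{Proofs}\label{sec:proofs}

\subsection{Removing a Border}

We first allow some generators that belong to no point. A \emph{bordered form} $B$ is an even multivector, without constant term and not necessarily homogeneous, in generators $\bff_1,\dots,\bff_N$ (the \emph{border}) and $b$ further generators at each $y\in W$. Here $N$ and $b$ are even. We obtain $B_\by$ by keeping the border and the generators at $y_1,\dots,y_m$. We say that $B$ \emph{represents} the ensemble if
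\[
\ast\exp B_\by=Z\,R_m(\by)\qquad\text{for all }m\geq1\text{ and }y_1<\dots<y_m.
\]
In degree two an invertible border is removed by a Schur complement. The next lemma removes any border in any even degree.

\begin{lemma}\label{lem:border}
Suppose $B$ represents the ensemble and is homogeneous of degree $k$, where $k$ divides $N$ and $b$. Give each point new generators $\bff_1(y),\dots,\bff_N(y)$, and define $\bF_c$ and $H$ by \eqref{eq:H}. Obtain $\widetilde B$ from $B$ by the substitution $\bff_1\mapsto Z^{-1}\bF_1$ and $\bff_c\mapsto\bF_c$ for $c\geq2$. Then $K=H+\widetilde B$ is a kernel of the ensemble, of type $(k,N+b)$.
\end{lemma}

\begin{proof}
Fix $y_1<\dots<y_m$. For $c\in(N/2]$ and $j\in(m]$ put
\[
g_{c,j}=\bff_{2c-1}(y_1)+\dots+\bff_{2c-1}(y_j),\qquad h_{c,j}=\bff_{2c}(y_j).
\]
After restriction to $\by$ we have $\bF_{2c-1}=g_{c,m}$ and $\bF_{2c}=\sum_jh_{c,j}$. Therefore
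\begin{align}
\bigwedge_{j=2}^m(h_{c,j}\wedge g_{c,j-1})\wedge\bF_{2c-1}\wedge\bF_{2c}
&=(-1)^{m-1}\bigwedge_{j=2}^m(g_{c,j-1}\wedge h_{c,j})\wedge g_{c,m}\wedge h_{c,1}\notag\\
&=\bigwedge_{j=1}^m(g_{c,j}\wedge h_{c,j})
=\bigwedge_{j=1}^m\big(\bff_{2c-1}(y_j)\wedge\bff_{2c}(y_j)\big).\label{eq:vol}
\end{align}
The second equality permutes the $m$ vectors $h_{c,j}$ cyclically.

By \eqref{eq:vol}, the following two families together form a basis with the original volume form. The first consists of the $h_{c,j}$ and $g_{c,j-1}$ with $2\le j\le m$. The second consists of $\bF_1,\dots,\bF_N$ and the $bm$ old generators at the points.

Now $H_\by$ is a sum of $k$-blades that use each member of the first family exactly once, so its hyperpfaffian in that family is $1$. The form $\widetilde B_\by$ involves only the second family, and its hyperpfaffian there is $Z^{-1}\PF B_\by$. Since $\exp K_\by=\exp H_\by\wedge\exp\widetilde B_\by$, we get $\PF K_\by=Z^{-1}\PF B_\by=R_m(\by)$.
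\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

Let $\omega(x)\in\Lambda^{\ell}V$, with $\dim V=\ell M$ and $\ell\equiv\beta\pmod 2$, be a polynomial of degree at most $\beta(M-1)$ that satisfies \eqref{eq:vdm}. We begin with one identity for each parity of $\beta$.

If $\beta$ is even, then \eqref{eq:R}, \eqref{eq:u} and Fubini's theorem give, as in \cite{SW},
\begin{equation}\label{eq:even}
Z\,R_m(\by)=\ast\bigwedge_{j=1}^m u(y_j)\omega(y_j)\wedge\exp\gamma,\qquad\gamma=\int\omega\,u\,d\mu.
\end{equation}

If $\beta$ is odd, attach to each point two blades $\theta(y)$ and $\phi(y)$, each a product of an odd number of new generators. The volume form at $y$ is $\theta(y)\wedge\phi(y)$. If $M$ is odd, append one more such blade $\theta_\infty$ to the generators of $V$, and place it at a point $\infty$ that follows all of $W$. If $M$ is even, let $\theta_\infty=0$. Put
\[
d\nu=u\,\omega\,d\mu+\sum_{j}\theta(y_j)\delta_{y_j}+\theta_\infty\delta_\infty,\qquad
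\Sigma_\by=\iint_{x<x'}d\nu(x)\wedge d\nu(x').
\]
Each term of $\Sigma_\by$ depends only on the points whose generators it contains, so $\Sigma_\by$ is the restriction of one bordered form $\Sigma$. We claim that
\begin{equation}\label{eq:odd}
Z\,R_m(\by)=\ast\exp\Big(\Sigma_\by+\sum_{j}u(y_j)\,\phi(y_j)\wedge\omega(y_j)\Big).
\end{equation}

A term of top degree must contain each even factor $u(y_j)\phi(y_j)\wedge\omega(y_j)$. Expand $\exp\Sigma_\by$ by \eqref{eq:dB}. The terms that contribute contain every $\theta(y_j)$, exactly $M-m$ factors $u(x_l)\omega(x_l)$, and $\theta_\infty$ if $M$ is odd. This is an even number of factors, and they appear in increasing order of position. Move $u(y_j)\phi(y_j)\wedge\omega(y_j)$ to just after $\theta(y_j)$, and then pull out the even element $\theta(y_j)\wedge\phi(y_j)$. Apart from $\theta_\infty$, what remains is the product of $u\,\omega$ over all $M$ points in increasing order. By \eqref{eq:vdm} and \eqref{eq:u}, its integral over $x_1<\dots<x_{M-m}$ gives \eqref{eq:R}. This proves \eqref{eq:odd}.

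Both identities also hold for $m>M$, because then $\omega(y_1)\wedge\dots\wedge\omega(y_m)=0$.

\begin{proof}[Proof of (b) and (c)]
Take $\omega$ from \eqref{eq:omega}. For $L$ even, let
\[
B=\gamma+\sum_y\Big(u(y)\,\be'(y)\wedge\omega'(y)+\omega''(y)\wedge\be''(y)\Big).
\]
A term of top degree in $\exp B_\by$ uses both summands at each $y_j$. Their product is $u(y_j)\,\omega(y_j)\wedge\be'(y_j)\wedge\be''(y_j)$. By \eqref{eq:even}, $B$ represents the ensemble, and Lemma~\ref{lem:border} gives \eqref{eq:K}.

For $L$ odd, take $\theta(y)$, $\phi(y)$ and $\theta_\infty$ of degree $L$. The form in \eqref{eq:odd} is then homogeneous of degree $2L$, with $N=2L\lceil M/2\rceil$ and $b=2L$. Lemma~\ref{lem:border} applies again.
\end{proof}

\begin{proof}[Proof of (a)]
We lower the degree by adding generators, in the spirit of the reductions of algebraic complexity theory \cite{V}. Let $V$ have generators $\bff_{a,c}$ with $a\in(\beta]$ and $c\in(M]$. Set
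\[
\omega(x)=\bigwedge_{a=1}^\beta\Big(\sum_{c=1}^Mx^{c-1}\bff_{a,c}\Big).
\]
For a suitable order of the generators \eqref{eq:vdm} holds, since its left side is a product of $\beta$ Vandermonde determinants. Let $Q=\beta(M-1)+1$. Lagrange interpolation gives polynomials $\lambda_r$ with
\[
\omega(x)=\sum_{r=1}^Q\lambda_r(x)\,\omega_r,
\]
where each $\omega_r=\omega(r)$ is a blade.

\emph{Step 1.} The ensemble is represented by the sum of a $2$-vector, $Q$ blades in the border, and one blade for each point, where all the blades have even degree at most $\beta+2$.

To see this, let $\theta(y)$ and $\phi(y)$, and $\theta_\infty$ when it is present, be single generators. For $\beta$ even, \eqref{eq:even} shows that we may use
\[
\sum_r\Big(\int\lambda_ru\,d\mu\Big)\omega_r+\sum_yu(y)\,\theta(y)\wedge\phi(y)\wedge\omega(y).
\]
For $\beta$ odd, $\Sigma$ is quadratic in the $\omega_r$, the $\theta(y)$ and $\theta_\infty$. Add pairs of generators $\bar\eta_r,\eta_r$ to the border. In \eqref{eq:odd}, replace $\omega_r$ by $\eta_r$ inside $\Sigma$, and add $\sum_r\bar\eta_r\wedge(\eta_r-\omega_r)$ to the exponent. Every term of top degree contains the factor $\bigwedge_r\bar\eta_r\wedge(\eta_r-\omega_r)$. Since $(\eta_r-\omega_r)^{\wedge2}=0$, we may change $\eta_r$ back to $\omega_r$ in the other factors. The top coefficient is therefore unchanged.

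\emph{Step 2.} Write one of these blades as $\bb=\bb_1\wedge\dots\wedge\bb_p$, where each $\bb_a$ is a $2$-blade. Add generators $\zeta_1,\dots,\zeta_{2p}$, to the border or to the point that owns $\bb$. Replace $\bb$ by
\begin{equation}\label{eq:cycle}
\sum_{a=1}^p\bb_a\wedge\zeta_{2a-1}\wedge\zeta_{2a}+\sum_{a=1}^{p-1}\zeta_{2a}\wedge\zeta_{2a+1}+\zeta_1\wedge\zeta_{2p}.
\end{equation}
A cycle of even length has two perfect matchings. Hence the coefficient of $\zeta_1\wedge\dots\wedge\zeta_{2p}$ in the exponential of \eqref{eq:cycle} is $\bb+1=\exp\bb$, and the new form still represents the ensemble.

Do this for every blade. Where needed, add two more generators to the border or to each point, and add their product to the form, so that the border size $N_0$ and the number $b$ are multiples of $4$. The ensemble is now represented by $B_2+B_4$, with $B_i$ homogeneous of degree $i$. Since $Q\le\beta M$,
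\[
N_0\le\beta M+(\beta+3)Q+3\le8\beta^2M,\qquad b\le\beta+6\le7\beta.
\]

The generator $\phi(y)$ occurs only in the first sum of \eqref{eq:cycle} for the blade at $y$. So every term of top degree uses that entire matching, and contains $\omega(y)$. Consequently
\begin{equation}\label{eq:vanish}
\ast\big(B_2^{\wedge j}\wedge\exp B_4\big)_\by=0\qquad\text{for all }j\geq0\text{ when }m>M.
\end{equation}

\emph{Step 3.} Let $q=(N_0+bM)/4$, and factor
\[
\sum_{j=0}^q\frac{z^j}{(2j)!}=\prod_{l=1}^q(1+\kappa_lz),\qquad\kappa_l\in\C.
\]
Add generators $\xi_{l1},\dots,\xi_{l4}$, for $l\in(q]$, to the border, and define the $4$-vector
\[
B=B_4+\sum_{l=1}^q\Big(B_2\wedge(\xi_{l1}\wedge\xi_{l2}+\kappa_l\,\xi_{l3}\wedge\xi_{l4})+\xi_{l1}\wedge\xi_{l2}\wedge\xi_{l3}\wedge\xi_{l4}\Big).
\]
The coefficient in $\exp B$ of the product of all the $\xi_{la}$ is
\[
\exp B_4\wedge\bigwedge_{l=1}^q\big(1+\kappa_lB_2^{\wedge2}\big)=\exp B_4\wedge\sum_{j=0}^q\frac{B_2^{\wedge2j}}{(2j)!}.
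\]
After restriction to $\by$, this has the same top coefficient as $\exp(B_2+B_4)$. Odd powers of $B_2$ do not contribute, because $4$ divides $N_0+bm$. Powers above $2q$ vanish for reasons of degree if $m\le M$, and contribute nothing by \eqref{eq:vanish} if $m>M$. Thus $B$ represents the ensemble. Lemma~\ref{lem:border} gives a kernel of degree $4$ with block size
\[
N_0+4q+b=2N_0+b(M+1)\le30\beta^2M.\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:indep}}

The idea is that a polynomial relation valid for $M+6n^3$ particles can be differentiated, by varying the weight, to give relations valid for $M$ particles. This forces the set of attainable correlations to gain a dimension every $6n^3$ particles.

\subsubsection{Particles and Holes}

We take $X\subset\R$ and $y_1<\dots<y_n$. The circle is handled in the proof of Lemma~\ref{lem:atomic}. For an ordered list $\ba$ of points $a_l$ with signs $\epsilon_l=\pm1$, put
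\[
\la\ba\ra=\prod_{l<l'}(a_{l'}-a_l)^{\beta\epsilon_l\epsilon_{l'}}\quad\text{if }\sum_l\epsilon_l=0,\qquad\la\ba\ra=0\quad\text{otherwise}.
\]
The points $y_j$ always have sign $+$. Given a word $\epsilon_1\cdots\epsilon_p$ in the letters $\pm$, attach to its $l$th letter a position $z_l$ and a parameter $c_l$. Define $f=(f_S)_{S\subset(n]}$ by
\[
f_S=\sum_{U\subset(p]}c^U\,\la\by_S,\bz_U\ra,\qquad c^U=\prod_{l\in U}c_l.
\]
This is a rational function of the $z_l$ and $c_l$, which may now be complex.

Let $Y_M\subset\C^{2^n}$ be the Zariski closure of the set of scalar multiples of values of $f$ for the word $(+-)^M$. It is an irreducible cone of positive dimension. Setting $c_l=0$ deletes a letter. Hence $Y_M\subset Y_{M+1}$, and $f$ takes its values in $Y_{M+p}$ for any word consisting of $(+-)^M$ followed by $p$ letters.

\begin{lemma}\label{lem:atomic}
If $M\geq n$ and $Y_M=\C^{2^n}$, then the functions in Theorem~\ref{thm:indep} are algebraically independent.
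\end{lemma}

\begin{proof}
Choose $y_n<z_1<\dots<z_{2M}$ in $X$, with signs $(+-)^M$, and masses $\alpha_l>0$. There are weights in $\cW$ that take any prescribed positive values $v_j$ at the $y_j$, and for which $w\,d\mu$ converges weakly to $\sum_l\alpha_l\delta_{z_l}$. Along such a sequence,
\begin{equation}\label{eq:limit}
Z\,R_{\#S}(\by_S)\longrightarrow v^S\sum_{\#A=M-\#S}\alpha^A\,|\Delta(\by_S,\bz_A)|^\beta .
\end{equation}
Let $I$ be the set of the $M$ indices with sign $-$. Let $U$ be the symmetric difference of $A$ and $I$, so that $\mathbf 1_A=\mathbf 1_I+\epsilon\mathbf 1_U$. The condition on $\#A$ says that the signs of $(\by_S,\bz_U)$ sum to zero. Take
\[
v_j=\prod_{i\in I}|y_j-z_i|^{-\beta},\qquad c_l=\Big(\alpha_l\prod_{i\in I\setminus\{l\}}|z_l-z_i|^\beta\Big)^{\epsilon_l}.
\]
Expanding the exponents $\mathbf 1_A(l)\mathbf 1_A(l')$ shows that the right side of \eqref{eq:limit} is $\alpha^I|\Delta(\bz_I)|^\beta f_S$.

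Now homogenize a relation among the correlation functions, using the coordinate $S=\emptyset$. The resulting polynomial vanishes at $f$ for an open set of real $z_l$ and $c_l$. It therefore vanishes on $Y_M$, and is zero.

For $X=\T$, use a Cayley transform $\chi:\R\to\T$ whose image contains the $y_j$. We have $|\chi(x)-\chi(x')|=\rho(x)\rho(x')|x-x'|$ with $\rho>0$. The factors $\rho^{\beta(M-1)}$ are absorbed into the $v_j$ and $\alpha_l$, and the same argument applies.
\end{proof}

\subsubsection{Local Insertions}

The effect of two nearby points of opposite sign is described by the Wick calculus of a free boson; see \cite[Chapter 3]{K}. We recall what is needed. Let $\cV=\C[t_1,t_2,\dots]$, with the derivation $\sT$ given by $\sT t_l=l\,t_{l+1}$. For a signed list $\ba$, put
\[
J_\ba(x)=\beta\sum_l\frac{\epsilon_l}{x-a_l}.
\]
For $O_1,\dots,O_p\in\cV$, take one copy $t^{(i)}$ of the variables for each $i$, and set
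\[
C_{ij}=\sum_{l,l'\geq1}\Big(D_{x_i}^{l-1}D_{x_j}^{l'-1}\frac{\beta}{(x_i-x_j)^2}\Big)\frac{\partial^2}{\partial t^{(i)}_l\,\partial t^{(j)}_{l'}}.
\]
Then define
\[
\la O_1(x_1)\cdots O_p(x_p)\ra_\ba=\exp\Big(\sum_{i<j}C_{ij}\Big)\prod_iO_i(t^{(i)})\ \bigg|_{t^{(i)}_l=D^{l-1}J_\ba(x_i)}.
\]
Inside any such bracket, Taylor's formula gives the rules
\begin{equation}\label{eq:ope}
\frac{d}{dx}O(x)=(\sT O)(x),\qquad O(x+h)\,O'(x)=\sum_{j\in\mathbb Z}h^{-j-1}\,(O_{(j)}O')(x).
\end{equation}
The second is a Laurent expansion at $h=0$. Its coefficients $O_{(j)}O'\in\cV$ are found by applying $\exp C_{12}$, with $x_1-x_2=h$, to $O(t^{(1)})O'(t^{(2)})$, and then substituting $t^{(1)}_l=e^{h\sT}t_l$ and $t^{(2)}_l=t_l$. They do not depend on $\ba$ or on the other factors.

Define $g_l\in\cV$ by $\sum_{l\geq0}g_lh^l=\exp\sum_{l\geq1}t_lh^l/l$. Append to $\ba$ the points $x_1,\,x_1+h_1,\,\dots,\,x_p,\,x_p+h_p$ with signs $(-+)^p$. For small $h_i$, the bracket of the longer list is
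\begin{multline}\label{eq:dipole}
\la\ba\ra\prod_ih_i^{-\beta}\cdot\exp\bigg(\sum_i\int_{x_i}^{x_i+h_i}J_\ba+\sum_{i<j}\int_{x_i}^{x_i+h_i}\!\!\int_{x_j}^{x_j+h_j}\frac{\beta\,ds'\,ds}{(s-s')^2}\bigg)\\
=\la\ba\ra\sum_{l_1,\dots,l_p\geq0}\ \prod_ih_i^{l_i-\beta}\cdot\la g_{l_1}(x_1)\cdots g_{l_p}(x_p)\ra_\ba .
\end{multline}

Let $\cV_r$ be the span of all expressions built from at most $r$ factors, each one of $g_0,\dots,g_4$, by using $\sT$ any number of times and the products $O_{(j)}O'$ with $j\geq0$. Thus $\sT\cV_r\subset\cV_r$, and $O_{(j)}O'\in\cV_{r+r'}$ for $O\in\cV_r$, $O'\in\cV_{r'}$ and $j\geq0$. Subspaces of lattice vertex algebras closed under these operations were studied by Roitman \cite{R}. We need a bound on the number of factors, so we argue directly.

\begin{lemma}\label{lem:generate}
If $\beta\neq1$, every monomial of degree at most $n$ in $t_1,\dots,t_n$ lies in $\cV_{3n^3}$.
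\end{lemma}

\begin{proof}
We have $g_0=1$, $g_1=t_1$, $2g_2=t_1^2+t_2$, $6g_3=t_1^3+3t_1t_2+2t_3$ and
\[
24g_4=t_1^4+6t_1^2t_2+3t_2^2+8t_1t_3+6t_4.
\]
Using $\sT$, we find in turn that $\cV_1$ contains
\[
1,\quad t_l,\quad t_1^2,\quad t_1t_2,\quad t_1^3,\quad t_1^2t_2,\quad t_2^2+2t_1t_3,\quad t_1^4-t_2^2 .
\]
The terms of first and second order in $C_{12}$ give, for $p\geq1$,
\begin{equation}\label{eq:cubic}
(t_1^3)_{(1)}t_1^p=3p\beta\,t_1^{p+1}+3p(p-1)\beta^2\,t_1^{p-2}t_3 .
\end{equation}
For $p=3$ this is congruent to $9\beta(t_1^4-\beta t_2^2)$ modulo $\cV_1$. Since $\beta\neq1$, it follows that $t_2^2\in\cV_2$.

Next we compute $(t_2^2)_{(3)}O$, which is a coefficient of $h^{-4}$. The term of first order in $C_{12}$ is
\[
-2\beta\Big(\sum_{l'\geq2}(l'-1)t_{l'}h^{l'-2}\Big)\sum_{l\geq1}l(l+1)h^{-l-2}\frac{\partial O}{\partial t_l}.
\]
The term of second order involves only powers $h^{-j}$ with $j\geq6$. Hence $(t_2^2)_{(3)}O=-2\beta\,EO$, where
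\[
E=\sum_{l}(l^3-l)\,t_l\frac{\partial}{\partial t_l}.
\]
So $E\cV_r\subset\cV_{r+2}$. Every monomial is an eigenvector of $E$. Suppose an element of $\cV_r$ is a combination, with nonzero coefficients, of $e$ monomials with distinct eigenvalues. Applying polynomials in $E$ of degree $e-1$ puts each of them in $\cV_{r+2(e-1)}$.

The monomials in \eqref{eq:cubic} have eigenvalues $0$ and $24$. By induction $t_1^p\in\cV_{3p}$. Now let $O\in\cV_r$ be a monomial in $t_1,\dots,t_n$. Then $\sT O$ is a positive combination of the at most $n$ monomials obtained by changing one factor $t_l$ to $t_{l+1}$. This change raises the eigenvalue by $3l(l+1)$, so the eigenvalues are distinct. Each of these monomials therefore lies in $\cV_{r+2(n-1)}$.

Any monomial of degree $p\le n$ in $t_1,\dots,t_n$ is reached from $t_1^p$ by at most $n(n-1)$ such changes. Finally, $3n+2n(n-1)^2\le3n^3$.
\end{proof}

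\subsubsection{Differentiating a Relation}

From now on $f$ refers to the word $(+-)^M$. Define vectors $f[O_1(x_1),\dots,O_p(x_p)]\in\C^{2^n}$ by
\[
f_S[O_1(x_1),\dots,O_p(x_p)]=\sum_Uc^U\,\la\by_S,\bz_U\ra\,\la O_1(x_1)\cdots O_p(x_p)\ra_{(\by_S,\bz_U)}.
\]
For a polynomial $P$ on $\C^{2^n}$, let $d^eP_f$ be its $e$th differential at $f$, a symmetric $e$-linear form.

\begin{lemma}\label{lem:diff}
Let $\beta$ be odd, or even and at least $6$. If $P$ vanishes on $Y_{M+2r}$, then $dP_f\big(f[O(x)]\big)=0$ for every $O\in\cV_r$, identically in $x$ and in the parameters of $f$.
\end{lemma}

\begin{proof}
Let $1\le p\le r$, and append $2p$ signed points to the word $(+-)^M$. With new parameters $c'_1,\dots,c'_{2p}$, the vector $f$ becomes
\[
\sum_{A\subset(2p]}(c')^Af^A,\qquad f^A_S=\sum_Uc^U\la\by_S,\bz_U,\text{the new points in }A\ra .
\]
The polynomial $P$ vanishes at this vector. Taking the coefficient of $c'_1\cdots c'_{2p}$ gives
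\begin{equation}\label{eq:partitions}
\sum_\pi d^{\#\pi}P_f\big(f^A:A\in\pi\big)=0,
\end{equation}
where $\pi$ runs over the set partitions of $(2p]$. This is an identity of rational functions.

Let the new points come in consecutive pairs, the $i$th consisting of $x_i$ with sign $-$ and $x_i+h_i$ with sign $+$. Fix $l_1,\dots,l_p\le4$ and consider the coefficient of $\prod_ih_i^{l_i-\beta}$. We claim that partitions that separate a pair can be discarded.

If $\beta\geq6$ is even, each exponent $l_i-\beta$ is negative. A partition that separates the $i$th pair gives a term regular at $h_i=0$, so it does not contribute.

If $\beta$ is odd, use \eqref{eq:partitions} for all $2^p$ ways of ordering the two members of each pair. Reversing a pair changes the sign of a term that keeps this pair together, and leaves a term that separates it unchanged. The alternating sum of the $2^p$ identities therefore contains only partitions that separate no pair. This proves the claim.

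By \eqref{eq:dipole}, we conclude that
\begin{equation}\label{eq:local}
\sum_{\pi}d^{\#\pi}P_f\Big(f\big[O_i(x_i):i\in A\big]:A\in\pi\Big)=0
\end{equation}
when $O_i=g_{l_i}$. Here $\pi$ runs over the partitions of $(p]$.

Identity \eqref{eq:local} is symmetric and multilinear in the insertions $O_i(x_i)$. Differentiating it in $x_i$ replaces $O_i$ by $\sT O_i$. Now put $x_1=x_2+h$ and take the coefficient of $h^{-j-1}$, with $j\geq0$. Only partitions with $1$ and $2$ in the same block have a pole at $h=0$. By \eqref{eq:ope}, the result is \eqref{eq:local} for the shorter list $(O_1)_{(j)}O_2,\,O_3,\dots,O_p$. Repeating these operations gives \eqref{eq:local} for the list with the single entry $O$, for every $O$ in a spanning set of $\cV_r$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $M\geq n$. For generic values of $x$ and of the parameters of $f$, the vectors $f[O(x)]$ span $\C^{2^n}$ as $O$ runs over the monomials of degree at most $n$ in $t_1,\dots,t_n$.
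\end{lemma}

\begin{proof}
It suffices to show that the matrix $\big(f_S[O(x)]\big)_{S,O}$ has rank $2^n$ after rescaling its rows and passing to a limit. Choose $n$ letters with sign $-$, at positions $s_1,\dots,s_n$. Give them parameters $\delta,\delta^2,\dots,\delta^n$, and set the other $c_l$ to zero. For $\#S=m$, divide row $S$ by $\delta^{m(m+1)/2}\la\by_S,s_1,\dots,s_m\ra$. As $\delta\to0$, only the term with the points $s_1,\dots,s_m$ survives.

Now let all $s_i\to\infty$. The entry $(S,O)$ tends to the value of $O$ at
\[
t_l=-\beta\sum_{j\in S}(y_j-x)^{-l},\qquad 1\le l\le n.
\]
The matrix $\big((y_j-x)^{-l}\big)$ is invertible. So these $2^n$ points are the image of $\{0,1\}^n$ under a linear isomorphism. Every function on $\{0,1\}^n$ is a polynomial of degree at most $n$, and the limiting matrix has rank $2^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $M\geq n$ and suppose $Y_M=Y_{M+6n^3}\neq\C^{2^n}$. Choose a nonzero homogeneous $P$ of least degree that vanishes on this cone. By Lemmas~\ref{lem:generate}, \ref{lem:diff} and \ref{lem:span}, $dP_f=0$ for generic parameters. So every first partial derivative of $P$ vanishes on $Y_M$, which contradicts the choice of $P$.

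The cones are irreducible. Hence either $Y_M=\C^{2^n}$ or $\dim Y_{M+6n^3}>\dim Y_M$. It follows that $Y_M=\C^{2^n}$ for $M\geq n+6n^3(2^n-1)$, and in particular for $M\geq6n^32^n$. Lemma~\ref{lem:atomic} completes the proof.
\end{proof}

\subsection{The Proofs of Theorems~\ref{thm:lower} and \ref{thm:nonint}}

We count the parameters of a kernel on $n$ points, as Borodin and Rains do for determinantal and Pfaffian processes \cite[Section 4]{BR}.

\begin{lemma}\label{lem:count}
Let $\mathcal S$ be a family of more than $\binom{dn}{k}$ nonempty subsets of $(n]$, and let $\by\in X^n$. Suppose the functions $w\mapsto R_{\#S}(\by_S)$, $S\in\mathcal S$, satisfy no nonzero polynomial relation on $\cW$. Then for all $w$ in a dense open subset of $\cW$, the ensemble has no kernel of type $(k,d)$. If the sets in $\mathcal S$ all have the same size, it suffices to exclude homogeneous relations.
\end{lemma}

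\begin{proof}
The numbers $\PF K_{\by_S}$ are fixed polynomials in the $\binom{dn}k$ coefficients of $K_\by$. So they satisfy a relation $P\neq0$ that does not depend on $K$ or $\by$. If the sets have the same size, these polynomials are homogeneous of the same degree, and $P$ can be taken homogeneous.

If the ensemble with weight $w\in\cW$ has a kernel of type $(k,d)$, its correlation functions satisfy $P$ almost everywhere on $X^n$. By continuity they satisfy it at the given $\by$. On the other hand,
\[
w\mapsto Z^{\deg P}\,P\big(R_{\#S}(\by_S):S\in\mathcal S\big)
\]
is continuous, is not identically zero, and is a polynomial along each segment in the convex set $\cW$. It is therefore nonzero on a dense open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $M<192$ the right side of the inequality is less than $1$. Otherwise let $n\geq2$ be the largest integer with $6n^32^n\le M$. Since $k\le d$, we have $\binom{dn}k\geq dn$, so only finitely many types satisfy $\binom{dn}k<2^n-1$. By Theorem~\ref{thm:indep} and Lemma~\ref{lem:count}, they are all excluded on a dense open set. For any other type,
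\[
(dn)^k\geq2\binom{dn}{k}\geq2^n>\frac{M}{12(n+1)^3}.
\]
The theorem follows because $n+1\le\log_2M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Suppose such a $K$ exists, of type $(k,d)$. In $K_{(y,y')}$, replace evaluation at $(y',i)$ by the difference of the evaluations at $(y',i)$ and $(y,i)$, for each $i\in(d]$. This change of basis has determinant one. By smoothness, a coefficient with $j$ differenced arguments is $O(|y-y'|^j)$. Each monomial of the hyperpfaffian has $d$ such arguments in all, so $R_2(y,y')=O(|y-y'|^d)$.

By \eqref{eq:R}, $R_2(y,y')\geq c|y-y'|^\beta$ on $X^2$ for some $c>0$. Hence $k\le d\le\beta$. Multiplying the first generator at $y$ by $a(y)$ turns $K$ into a kernel of the ensemble of the same type, where we put $a=0$ off $X$. For large $M$ this contradicts Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonint}]
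Fix a type $(k,d)$ with $k<M-1$. Choose $n$ with $\binom n{M-1}>\binom{dn}k$, and choose distinct interior points $y_1,\dots,y_n$ of $X$. For $\#S=M-1$,
\begin{equation}\label{eq:linear}
Z\,R_{M-1}(\by_S)=|\Delta(\by_S)|^\beta\prod_{j\in S}w(y_j)\int_X\prod_{j\in S}|x-y_j|^\beta\,w(x)\,d\mu(x).
\end{equation}

Let $X\subset\R$, and take an interval in $X$ to the right of all the $y_j$. On this interval the functions $\prod_{j\in S}(x-y_j)^\beta$ are linearly independent. Indeed, analytic continuation around $y_j$ multiplies the function by $e^{2\pi i\beta}\neq1$ if $j\in S$, and by $1$ otherwise. The functions are thus joint eigenvectors with distinct characters. On $\T$, the Cayley transform used in Lemma~\ref{lem:atomic} changes them only by constants and a common factor, so the same holds on an arc.

Vary $w$ on this interval or arc. The numbers \eqref{eq:linear} then fill an open subset of $\R^{\binom n{M-1}}$, so the $R_{M-1}(\by_S)$ satisfy no homogeneous relation. Lemma~\ref{lem:count} excludes the type $(k,d)$ on a dense open set. There are countably many types, and $\cW$ is open in a Banach space, so Baire's theorem finishes the proof.
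\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} A.~Borodin and E.~M. Rains, \emph{Eynard--Mehta theorem, Schur process, and their Pfaffian analogs}, J. Stat. Phys. 121 (2005), 291--317.

\bibitem{dB} N.~G. de Bruijn, \emph{On some multiple integrals involving determinants}, J. Indian Math. Soc. 19 (1955), 133--151.

\bibitem{DE} I.~Dumitriu and A.~Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002), 5830--5847.

\bibitem{EG} S.~N. Evans and A.~Gottlieb, \emph{Hyperdeterminantal point processes}, arXiv:0804.0450.

\bibitem{F} P.~J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{IZ} M.~Ishikawa and J.~Zeng, \emph{Minor summation formula of hyperpfaffians and Selberg integrals}, arXiv:2008.09776.

\bibitem{K} V.~Kac, \emph{Vertex Algebras for Beginners}, 2nd ed., American Mathematical Society, 1998.

\bibitem{LT} J.-G. Luque and J.-Y. Thibon, \emph{Pfaffian and Hafnian identities in shuffle algebras}, Adv. in Appl. Math. 29 (2002), 620--646.

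\bibitem{LT2} J.-G. Luque and J.-Y. Thibon, \emph{Hankel hyperdeterminants and Selberg integrals}, J. Phys. A 36 (2003), 5267--5292.

\bibitem{R} M.~Roitman, \emph{Conformal subalgebras of lattice vertex algebras}, J. Pure Appl. Algebra 169 (2002).

\bibitem{S12} C.~D. Sinclair, \emph{Ensemble averages when $\beta$ is a square integer}, Monatsh. Math. 166 (2012), 121--144.

\bibitem{S26a} C.~D. Sinclair, \emph{Exact solvability via the KP hierarchy for $\beta=L^2$ random matrix ensembles}, arXiv:2601.01304.

\bibitem{S26b} C.~D. Sinclair, \emph{The Hirota identity for hyperpfaffian $\tau$-functions in charge-$L$ ensembles}, arXiv:2603.25866.

\bibitem{SW} C.~D. Sinclair and J.~M. Wells, \emph{Hyperpfaffian correlations for beta-ensembles: beta an even square integer}, arXiv:2509.05487.

\bibitem{TW} C.~A. Tracy and H.~Widom, \emph{Correlation functions, cluster functions, and spacing distributions for random matrices}, J. Stat. Phys. 92 (1998), 809--835.

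\bibitem{V} L.~G. Valiant, \emph{Completeness classes in algebra}, Proc. 11th ACM Symposium on Theory of Computing (1979), 249--261.

\bibitem{WW} E.~D. Wolff and J.~M. Wells, \emph{The partition function of log-gases with multiple odd charges}, arXiv:2105.14378.

\end{thebibliography}

\end{document}
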